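# Regional Misalignment Can Trap the Block Gibbs Sampler for Spatial Factor Models for Exponentially Many Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial factor models can be fitted to misaligned data with a conjugate block Gibbs sampler. We show that, on $n$ sites, this sampler can need $e^{cn}$ sweeps to find the signs of the associations among outcomes, although the model is correctly specified and the posterior identifies those signs. We consider $q$ outcomes, $K<q$ Matérn factors, independent errors, proper priors, and a fixed domain divided into regions that record different outcomes. The lower bound holds for chains started at random in an open set that does not shrink with $n$. For almost every loading matrix, it applies when there is just one incomplete region, of any fixed positive size, recording at least $K$ outcomes. For one factor and a known mean, it applies to every regional design except the aligned one. For any $\delta>0$, we also construct designs in which a chain started from a centered prior finds the signs within $e^{cn}$ sweeps with limiting probability at most $2^{1-q}+\delta$. In contrast, one sweep over a completely observed region finds the signs, and the sampler then retains them for exponentially long.

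***Key words:*** Fixed-domain asymptotics; Gibbs sampler; Mixing time; Spatial factor model; Spatial misalignment.

## I. Introduction

Environmental variables are often measured by instruments with different footprints, so that some outcomes are absent over entire regions. A joint model can fill these gaps if it learns how the outcomes are associated. Zhang and Banerjee (2020) proposed a spatial factor model for this purpose. They leave the loading matrix unconstrained and give it a conjugate prior, so that the factors and the loadings can each be drawn in one block. Their theory concerns posterior consistency for aligned data, and they assess mixing empirically. We ask whether their algorithm could have a general polynomial mixing guarantee under misalignment, and show that it cannot.

To see the difficulty, take one factor and two outcomes with loadings $\lambda_1,\lambda_2$, and suppose the second outcome is missing over a small region. On that region the factor can reproduce the signal in the first outcome for any $\lambda_1\ne0$. If $\lambda_1/\lambda_2$ has the wrong sign, the complete sites pull it toward zero. At zero, however, the fit on the incomplete region is lost, at a cost proportional to $n$ in log-likelihood. This barrier is thin, so a Markov chain might be expected to jump over it. We show that conjugacy prevents the jump.

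Previous accounts of slow mixing in latent spatial models emphasize parametrization and weak identifiability (Peruzzi et al., 2021; Zhang, 2025). In particular, Zhang (2025) documents slow mixing of this sampler on aligned data and proves convergence of a projected chain with a different target. Agapiou et al. (2014) establish a polynomial slowdown for a centered variance parameter in Gaussian inverse problems. Ascolani and Zanella (2024) give dimension-free upper bounds for a class of hierarchical models. Woodard and Rosenthal (2013) obtain exponential slowing for a one-motif sampler applied to data containing several motifs. Our lower bound concerns an identifiable quantity in a correctly specified model.

The closest work is in matrix completion. Dai, Milenkovic and Kerman (2011) identified barriers near singular submatrices and gave a $3\times3$ rank-one example that blocks continuous gradient descent. The idea of such a barrier is theirs. Cheng and Ge (2018) and Yalçın et al. (2022) construct observation patterns with spurious local minima. These results do not control a chain that jumps, integrates over the factors, and learns the error variances.

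We make three contributions: (i) exponential lower bounds for broad classes of designs, with any number $K<q$ of factors; (ii) designs in which most random starts fail; and (iii) an initialization that avoids the trap whenever a complete region exists.

Section II specifies the model and sampler. Section III states the results, Section IV gives two examples, and Section V discusses their limits. Proofs are in the Appendix.

## II. Spatial factor models with regional misalignment

### II.1 The model and the data

Fix $1\le K<q$ and write $[q]=\{1,\dots,q\}$. The fitted model is

$$
y_i(s)=\beta_i^\top x(s)+\lambda_i^\top f(s)+\epsilon_i(s),\qquad i\in[q],\quad s\in[0,1]^d,
$$

with $x(s)\in\mathbb R^p$ and independent errors $\epsilon_i(s)\sim N(0,\sigma_i^2)$. The case $p=0$ represents a known mean. The $K\times q$ matrix $\Lambda$ has columns $\lambda_i$, and $\Lambda_I$ consists of the columns indexed by $I$. Put $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\theta=(\beta,\Lambda,\Sigma)$. Zhang and Banerjee use this diagonal specification in their analyses with $K<q$.

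Independently over $i$, the coefficients $\gamma_i=(\beta_i,\lambda_i)$ and the variances have priors

$$
\gamma_i\mid\sigma_i^2\sim N(\bar\gamma_i,\sigma_i^2V),\qquad \sigma_i^2\sim\mathrm{IG}(a_0,b_i),
$$

where $V\succ0$, $a_0\ge1/2$ and $b_i>0$. At distinct sites $s_1,\dots,s_n$, the factors are independent $N(0,\rho_{\phi_k})$ vectors, collected in an $n\times K$ matrix $F$. The decays $\phi=(\phi_k)$ have an independent prior on a compact cube $\Phi\subset(0,\infty)^K$, with density bounded above and away from zero. Let $\Pi$ be the prior of $(\theta,\phi)$ and $\pi_n$ its posterior given the recorded data $Y$.

We make three assumptions.

**(A1)** The domain is partitioned into regions $D_1,\dots,D_J$. Sites in $D_r$ record the outcomes in $O_r$, where the sets $O_r$ are distinct, nonempty, and cover $[q]$. The empirical distribution of the sites converges weakly to a measure $\mu$ with $\mu(D_r)>0$ and $\mu(\partial D_r)=0$.

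**(A2)** The data have means $m_i=\beta_{0i}^\top x+\lambda_{0i}^\top f_0$ and independent $N(0,\sigma_{0i}^2)$ errors with $\sigma_{0i}>0$. The function $z=(x,f_0)$ is bounded and $\mu$-almost everywhere continuous, and $\int_{D_r}zz^\top d\mu\succ0$ for each $r$. All $K\times K$ minors of $\Lambda_0$ are nonzero.

**(A3)** The matrices $\rho_{\phi_k}$ are positive definite. Their norms, and their Lipschitz constants in $\phi_k$, are at most polynomial in $n$. Uniformly in $\phi_k$,

$$
\log\det(I+\rho_{\phi_k})=o(n),\qquad g^\top\rho_{\phi_k}^{-1}g=o(n)
$$

for each smooth function $g$ on $\mathbb R^d$, evaluated at the sites.

We condition on $f_0$, which may be a realization of the fitted process. Lemma S.1 verifies (A3) for Matérn correlations of any fixed smoothness.

### II.2 The block update sampler

One sweep has three steps.

1. Draw $F$, and then the missing outcomes, given $(\theta,\phi,Y)$.
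2. Draw $\theta$ from its Normal–Inverse-Gamma full conditional.
3. Update $\phi$ given $F$ by a nonadaptive Metropolis step, whose proposal density is bounded by a polynomial in $n$.

A *starting law* is a fixed probability measure $\nu\ll\Pi$. The initial $(\theta,\phi)$ is drawn from $\nu$ independently of $Y$. The symbol $\Pr$ covers both the data and the chain, and "w.h.p." means with probability tending to one.

### II.3 An identifiable target

Call $\Lambda$ *correctly oriented* if it belongs to

$$
\mathcal C=\{\Lambda:\ \det\Lambda_I\,\det\Lambda_{0,I}\text{ has the same strict sign for all }|I|=K\}.
$$

This is an open neighborhood of $\Lambda_0$. Membership depends only on the row space of $\Lambda$, and hence only on the latent covariance $\Lambda^\top\Lambda$. It is unaffected by rescaling, rotating or reflecting the factors. For $K=1$, it says that every latent cross-covariance has the right sign. Define

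$$
T=\min\{t\ge0:\Lambda^{(t)}\in\mathcal C\}.
$$

## III. On mixing: Large-sample properties of the block update sampler

Our first result shows that orientation is statistically easy, and computationally easy for aligned data. Call a design *connected* if the graph on $[q]$ that joins outcomes sharing some $O_r$ is connected.

**Theorem III.1.** *Assume (A1)–(A3).*

*(i) Suppose some region records all outcomes, or that $K=1$ and the design is connected. Then, for some $c>0$, w.h.p. $\pi_n(\Lambda\notin\mathcal C)\le e^{-cn}$.*

*(ii) Suppose $O_1=[q]$. Let the first sweep use only the sites in $D_1$, and let later sweeps use all sites. There is $c>0$ such that, for every starting law, w.h.p. $\Lambda^{(t)}\in\mathcal C$ for all $1\le t\le e^{cn}$.*

For aligned data, part (ii) describes the unmodified sampler and gives $T\le1$ w.h.p. Under misalignment, the unmodified sampler behaves very differently.

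**Theorem III.2.** *Assume (A1)–(A3) and one of the following.*

*(a) $J=2$, $O_1=[q]$ and $K\le|O_2|<q$, and $\Lambda_0$ lies outside a Lebesgue-null set determined by the design, $z$ and $\Sigma_0$. No exceptional set is needed if $K=1$ or $q-|O_2|\ge K$.*

*(b) Two of the regions record exactly $K$ outcomes each. The other regions are arbitrary.*

*(c) $K=1$, $p=0$ and $J\ge2$.*

*Then there are $c>0$ and a nonempty open set $U$, neither depending on $n$, such that every starting law satisfies*

$$
\liminf_{n\to\infty}\Pr(T>e^{cn})\ge\nu(\theta\in U).
$$

In particular, a chain started from the prior is trapped with probability bounded away from zero. Suppose now that Theorem III.1(i) applies and $\nu(\theta\in U)=1$. Then the total variation distance between the law of $\Lambda^{(t)\top}\Lambda^{(t)}$ given $Y$ and its posterior tends to one in probability, uniformly over $t\le e^{cn}$. For one factor and a known mean, the two theorems give a dichotomy: such a trap exists if and only if the regional design is misaligned.

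**Remark III.3.** Theorem III.2 remains true if each sweep is followed by any posterior-invariant moves that preserve $\Sigma$ and the row space of $\Lambda$. These include scaling, rotation and sign-switching moves on the factors, and exact updates of $\beta$ and $\phi$ with $F$ integrated out.

The next result shows that trapping can be the typical outcome. Take one region for each $K$-subset of $[q]$, together with one complete region. Let

$$
\mu=(1-w)\mu'+w\mu'',
$$

where $\mu'$ and $\mu''$ are fixed probability measures carried by the incomplete regions and by the complete region, respectively.

**Theorem III.4.** *Assume (A1)–(A3) for these designs, for each $w\in(0,1)$. For every starting law $\nu$ and every $\delta>0$, there are $w_0,c>0$ with the following property. For each fixed $w\in(0,w_0)$, with probability at least $1-\delta-o(1)$, every $K\times K$ minor of $\Lambda^{(t)}$ keeps its initial sign for all $t\le e^{cn}$. Consequently,*

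$$
\limsup_{n\to\infty}\Pr(T\le e^{cn})\le\nu(\Lambda\in\mathcal C)+\delta.
$$

*If $\nu=\Pi$ and the loadings have prior mean zero, then $\nu(\Lambda\in\mathcal C)\le2^{1-q}$. For $K=2$ this probability equals $\{2^{q-2}(q-1)!\}^{-1}$.*

## IV. Examples

### IV.1 A small gap

Let $q=2$, $K=1$ and $p=0$, with the second outcome missing on $D_2$. Suppose $\lambda_{0i}=\sigma_{0i}=1$, $\mu(D_2)=\varepsilon$, and $f_0$ has mean square one on each region. The bounds (S.7) in the Appendix show that Theorem III.2 holds for every

$$
0<c<\frac12\min\left\{\log\frac{2}{2-\varepsilon},\ (1-\varepsilon)\log2\right\}.
$$

A gap containing one percent of the sites allows $c=0.0025$.

### IV.2 Ten outcomes and two factors

The larger vegetation analysis of Zhang and Banerjee has $q=10$ and $K=2$. With these dimensions, but with the design of Theorem III.4, a chain started from the centered prior becomes correctly oriented within $e^{cn}$ sweeps with limiting probability below $1.1\times10^{-8}+\delta$. Omitting the incomplete sites from the first sweep raises that limiting probability to one.

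## V. Summary and Discussion

Regional misalignment can turn a task that takes one sweep into one that takes exponentially many. Neither cheaper sweeps nor the moves in Remark III.3 remove this obstruction. A preliminary sweep on a complete region does, although Theorem III.1(ii) controls only orientation and is not a bound on the full mixing time.

The results are asymptotic and do not show that any published analysis was trapped. They extend to a nearest-neighbor Gaussian process whenever its covariance matrices satisfy (A3), which we have not verified for general neighbor sets. We have not treated scattered missingness or correlated errors, and we have not classified all regional designs for $K\ge2$. Samplers that propose a new row space with $F$ integrated out are outside the lower bound, and are natural candidates when no complete region exists.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between uses.

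### S.1 The integrated likelihood

**Lemma S.1.** *Matérn correlations of fixed smoothness satisfy (A3).*

*Proof.* The entries are bounded and uniformly Lipschitz in the decay. After a smooth cutoff outside the domain, $g$ has uniformly bounded norm in the associated reproducing kernel Hilbert spaces. Its squared norm bounds $g^\top\rho_{\phi_k}^{-1}g$.

Given $\delta>0$, divide the domain into $M$ cubes on which all increments have variance at most $\delta$. Approximating the process by a constant on each cube shows that the eigenvalues beyond the largest $M$ sum to at most $\delta n$. Thus $\log\det(I+\rho_{\phi_k})\le M\log(1+n)+\delta n$. ∎

Let $\alpha_i=\sum_{r:i\in O_r}\mu(D_r)$ and $k(\omega)=\omega-1-\log\omega$. Define

$$
h(\Sigma)=\sum_i\alpha_i\,k(\sigma_{0i}^2/\sigma_i^2),\qquad
R_r(\theta)=\min_f\sum_{i\in O_r}\sigma_i^{-2}\int_{D_r}(m_i-\beta_i^\top x-\lambda_i^\top f)^2d\mu,
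$$

where $f$ ranges over $L^2(\mu;\mathbb R^K)$. Put $R=\sum_rR_r$, $\Sigma^+=\operatorname{diag}(\sigma_i^2\vee\sigma_{0i}^2)$, and

$$
E(\theta)=\tfrac12\{h(\Sigma)+R(\theta)\},\qquad E^-(\theta)=\tfrac12\{h(\Sigma^+)+R(\theta)\}.
$$

We need $E^-$ because very large loadings allow the factors to absorb noise.

The sublevel sets of $h$ are compact. Each $R_r$ is nonincreasing in every $\sigma_i$, and is upper semicontinuous as an infimum of continuous functions. Call $\theta$ *regular* if all $K\times K$ minors of $\Lambda$ are nonzero. Near a regular point every $\Lambda_{O_r}$ has constant rank, so $E$ is continuous there.

We also use coordinates $\xi=(\tilde\gamma_i,\tau_i)_{i\le q}$, where $\tilde\gamma_i=\gamma_i/\sigma_i$ and $\tau_i=1/\sigma_i$. In them the prior density is

$$
\varpi(\xi)\propto\prod_i\tau_i^{2a_0-1}\exp\left\{-b_i\tau_i^2-\tfrac12(\tilde\gamma_i-\tau_i\bar\gamma_i)^\top V^{-1}(\tilde\gamma_i-\tau_i\bar\gamma_i)\right\}.\tag{S.1}
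$$

This density is strongly log-concave and at most $Ce^{-c|\xi|^2}$.

Let $L_n(\theta,\phi)$ be the likelihood with $F$ integrated out, divided by the true density of $Y$ given $f_0$.

**Lemma S.2.** *(i) Let $\mathcal K$ be a compact set of regular points and let $\eta>0$. Then w.h.p. $L_n\ge e^{-n(E+\eta)}$ throughout $\mathcal K\times\Phi$.*

*(ii) Let $\Pi'$ be a fixed measure on a set $\mathcal W$ of values of $\theta$, with $\int e^{c|\xi|^2}d\Pi'<\infty$ for some $c>0$. For every $e_1<\inf_{\mathcal W}E^-$, w.h.p.*

$$
\sup_\phi\int L_n\,d\Pi'\le e^{-ne_1}.
$$

*Proof.* Outcome $i$ is recorded $n_i\sim\alpha_in$ times. Put $\bar n=\sum_in_i$. Let $\Gamma$ and $\Gamma_0$ be the fitted and true $\bar n\times\bar n$ error covariances, and let $\Omega\succeq\Gamma$ be the fitted marginal covariance. Write

$$
B=\Gamma_0^{1/2}\Omega^{-1}\Gamma_0^{1/2},\qquad u=\Gamma_0^{-1/2}(m-X\beta),\qquad\zeta=\Gamma_0^{-1/2}\epsilon,
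$$

with all vectors restricted to the recorded entries. Then

$$
-2\log L_n=-\log\det B+(u+\zeta)^\top B(u+\zeta)-|\zeta|^2,\tag{S.2}
$$

and $|\zeta|^2=\bar n+o_P(n)$.

(i) By (A3), $\log\det\Omega=\log\det\Gamma+o(n)$ uniformly on $\mathcal K\times\Phi$. The quadratic form in (S.2) equals

$$
\min_F\left\{\sum_{(i,s)\text{ recorded}}\sigma_i^{-2}\{y_i(s)-\beta_i^\top x(s)-\lambda_i^\top F(s)\}^2+\sum_kF_k^\top\rho_{\phi_k}^{-1}F_k\right\}.
$$

At a given $\theta\in\mathcal K$, insert a smooth function that nearly attains $R(\theta)$. Its penalty is $o(n)$. By continuity and the law of large numbers, the minimum is at most

$$
n\Big\{R+\sum_i\alpha_i\sigma_{0i}^2/\sigma_i^2+\eta+o_P(1)\Big\}
$$

uniformly on a neighborhood of $\theta$. A finite cover of $\mathcal K$ proves (i).

(ii) Fix $\eta\in(0,1/2)$ and a large $C_1$. We first work on

$$
\Theta_n=\{|\xi|\le n,\ \min_i\tau_i\ge n^{-C_1}\}.
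$$

Let $P_r$ project onto the orthogonal complement of the range of $\Sigma_{O_r}^{-1/2}\Lambda_{O_r}^\top$. Let $P$ be block diagonal, with block $P_r$ at each site of $D_r$. Since $P\Gamma^{-1/2}(\Omega-\Gamma)=0$,

$$
B=B_1+B_2,\qquad B_1=\Gamma_0^{1/2}\Gamma^{-1/2}P\,\Gamma^{-1/2}\Gamma_0^{1/2},\qquad B_2\succeq0.
$$

The contribution of $B_1$ is a sum over sites of nonnegative quadratic forms in $(z,\epsilon_{O_r})$, with one form per region. On each region the empirical Gram matrix of this vector converges to a positive definite limit. Hence w.h.p., simultaneously for all $\theta$,

$$
(u+\zeta)^\top B_1(u+\zeta)\ge(1-\eta)\{nR(\theta)+\operatorname{tr}B_1\}.\tag{S.3}
$$

Obtain $M$ by capping the eigenvalues of $B_2$ at $\sqrt n$. For $t=\eta/\sqrt n$,

$$
\mathbb E\,e^{-t(u+\zeta)^\top M(u+\zeta)}\le\det(I+2tM)^{-1/2}\le e^{-t(1-\eta)\operatorname{tr}M}.
$$

Therefore, except with probability $e^{-\eta^2\sqrt n}$,

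$$
(u+\zeta)^\top B_2(u+\zeta)\ge(1-\eta)\operatorname{tr}M-\eta n.\tag{S.4}
$$

The tuple $(\theta,\phi,P_1,\dots,P_J)$ ranges over a polynomially bounded set of fixed dimension. The quantities $u$, $B_2$ and $\operatorname{tr}M$ are Lipschitz functions of this tuple, with polynomial constants. Since $|\zeta|\le n$ w.h.p., a net of polynomial size makes (S.4) uniform on $\Theta_n\times\Phi$, with $2\eta n$ in place of $\eta n$.

Let $\omega_l\le Cn^2$ be the eigenvalues of $B$. They dominate the ordered eigenvalues of $B_2$, and the differences sum to $\operatorname{tr}B_1$. Thus

$$
\operatorname{tr}B_1+\operatorname{tr}M\ge\sum_l(\omega_l\wedge\sqrt n).
$$

Treating $\omega\le1$, $1<\omega\le\sqrt n$ and $\sqrt n<\omega\le Cn^2$ separately gives, for large $n$,

$$
(1-\eta)(\omega\wedge\sqrt n)-\log\omega\ge1+k(\omega\wedge1)-2\eta.
$$

Moreover, $B\preceq\Gamma_0\Gamma^{-1}$ and $k(\cdot\wedge1)$ is nonincreasing, so $\sum_lk(\omega_l\wedge1)\ge(1-\eta)nh(\Sigma^+)$. Combining these inequalities with (S.2)–(S.4), w.h.p.

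$$
-n^{-1}\log L_n\ge(1-\eta)E^--C\eta\qquad\text{on }\Theta_n\times\Phi.
$$

Outside $\Theta_n$, use $L_n\le e^{Cn}\prod_i\tau_i^{n_i}$, which holds everywhere w.h.p. The set $|\xi|>n$ contributes at most $e^{-cn^2}$, by the moment assumption. On the remaining set, $\prod_i\tau_i^{n_i}\le n^{qn-C_1\min_i n_i}\le n^{-n}$ when $C_1$ is large. Taking $\eta$ small completes the proof. ∎

### S.2 Behavior of the sampler

Say that subprobability measures $\nu_n$, possibly depending on $Y$, are *diffuse on $\mathcal K$* if they are carried by $\mathcal K\times\Phi$ and satisfy $\nu_n\le n^C\Pi$. A starting law restricted to an open set becomes diffuse on a compact subset after discarding an arbitrarily small mass.

**Lemma S.3.** *Let $A$ be an open semialgebraic set of values of $\theta$. Let $\mathcal K\subset A$ be a compact set of regular points, and suppose*

$$
0<c<\inf_{\partial A}E^--\max_{\mathcal K}E.
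$$

*If the initial measures are diffuse on $\mathcal K$, the probability of leaving $A$ within $e^{cn}$ sweeps tends to zero.*

*Proof.* We use the bottleneck argument familiar from conductance bounds (Jerrum and Sinclair, 1989). The main step is to bound all jumps out of $A$ by an integral over its boundary.

Let $Z$ consist of $F$ and the imputed outcomes, and let $Y_i^*$ be the completed $i$th outcome. The full conditional density is

$$
p(\xi\mid Z,Y)\propto\varpi(\xi)\prod_i\tau_i^n\exp\{-\tfrac12|\tau_iY_i^*-[X:F]\tilde\gamma_i|^2\}.
$$

The product is log-concave. By (S.1), $-\log p-\kappa|\xi|^2/2$ is therefore convex for some $\kappa>0$ depending only on the prior. Every density with this property satisfies

$$
\int\Big|g-\int gp\Big|\,p\le C\kappa^{-1/2}\int|\nabla g|\,p
$$

for Lipschitz $g$, with a universal $C$ (Bakry and Ledoux, 1996; Caffarelli, 2000).

The set $\partial A$ lies in an algebraic hypersurface. By Crofton's formula, its codimension-one Hausdorff measure $\mathcal H$ grows at most polynomially on balls. Also, $p$ extends continuously by zero where some $\tau_i\le0$. Applying the inequality to mollifications of $1_A$ gives

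$$
p(A\mid Z,Y)\,p(A^c\mid Z,Y)\le C\int_{\partial A}p(\xi\mid Z,Y)\,d\mathcal H.
$$

At stationarity, the old and new values $\theta,\theta'$ are independent draws from this full conditional, given $Z$. Put $\mathcal Z_n=\int L_n\,d\Pi$. Averaging over $Z$ and using Lemma S.2(ii), for any $\eta>0$ we have w.h.p.

$$
\Pr_{\pi_n}(\theta\in A,\ \theta'\notin A\mid Y)\le\frac C{\mathcal Z_n}\sup_\phi\int_{\partial A}L_n\varpi\,d\mathcal H\le\frac{C}{\mathcal Z_n}e^{-n(\inf_{\partial A}E^--\eta)}.\tag{S.5}
$$

By Lemma S.2(i), the initial measure is at most $n^C\mathcal Z_ne^{n(\max_{\mathcal K}E+\eta)}\pi_n$. This domination persists at every sweep because $\pi_n$ is invariant. Multiply (S.5) by the domination constant, sum over $e^{cn}$ sweeps, and take $\eta$ small. ∎

We next describe a single sweep when every $|O_r|\ge K$. For regular $\theta$, let $f_\theta$ be the pointwise minimizer defining $R_r(\theta)$ on each $D_r$, and put $z_\theta=(x,f_\theta)$. Let $\tilde m_i$ equal $m_i$ where outcome $i$ is recorded, and $\gamma_i^\top z_\theta$ elsewhere. When $\int z_\theta z_\theta^\top d\mu\succ0$, define a continuous map $\Psi(\theta)=(\hat\gamma_i,\hat\sigma_i^2)_{i\le q}$ by

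$$
\hat\gamma_i=\arg\min_\gamma\|\tilde m_i-\gamma^\top z_\theta\|_{L^2(\mu)},\qquad
\hat\sigma_i^2=\alpha_i\sigma_{0i}^2+(1-\alpha_i)\sigma_i^2+\|\tilde m_i-\hat\gamma_i^\top z_\theta\|_{L^2(\mu)}^2.
$$

**Lemma S.4.** *Let the initial measures be diffuse on a compact subset of the domain of $\Psi$, and let $\delta>0$ be small. After discarding an event of probability $o(1)$, one sweep satisfies $|\theta'-\Psi(\theta)|\le\delta$, and the remaining law of $(\theta',\phi')$ given $Y$ is at most $n^C\Pi$.*

*Proof.* All estimates are uniform over the compact set and $\Phi$. Let $\rho=\oplus_k\rho_{\phi_k}$, and let $Q$ act at each site of $D_r$ as $\Lambda_{O_r}\Sigma_{O_r}^{-1}\Lambda_{O_r}^\top$. Then $cI\preceq Q\preceq CI$. With $S=(\rho^{-1}+Q)^{-1}$, the vectorized factor draw is

$$
F=SQf_\theta+S\tilde\epsilon+S^{1/2}\zeta',
$$

where $\tilde\epsilon(s)=\Lambda_{O_r}\Sigma_{O_r}^{-1}\epsilon_{O_r}(s)$ and $\zeta'$ is a new standard normal vector.

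The first term minimizes $(g-f_\theta)^\top Q(g-f_\theta)+g^\top\rho^{-1}g$. The coordinates of $f_\theta$ are bounded linear combinations of the finitely many functions $z_j1_{D_r}$. Approximating these by smooth functions and using (A3) gives $|SQf_\theta-f_\theta|^2=o(n)$.

Put $S_0=(\rho^{-1}+I)^{-1}$. We have $S\preceq CS_0\preceq CI$ and $\operatorname{tr}S_0\le\log\det(I+\rho)=o(n)$. Thus the third term is $o_P(\sqrt n)$.

For the second term, $|S\tilde\epsilon|^2\le C\tilde\epsilon^\top S_0\tilde\epsilon$. The coordinates of $\tilde\epsilon$ are bounded linear combinations of the vectors $\epsilon_i1_{D_r}$. Gaussian concentration for each of these vectors, with a polynomial net in $\phi$, shows that this quadratic form is uniformly $o_P(n)$.

Hence $|F-f_\theta|^2=o_P(n)$. By Cauchy–Schwarz, we may replace $F$ by $f_\theta$ in the normalized Gram matrix of $(X,F,Y_i^*)$. The law of large numbers then shows that the least squares coefficients and residual variances converge to $\Psi(\theta)$. On an event for $Z$ of probability $1-o(1)$, the Normal–Inverse-Gamma conditional therefore concentrates at $\Psi(\theta)$ and has density at most $n^C$.

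The law of $\phi'$ is at most the law of $\phi$ plus $n^C$ times Lebesgue measure on $\Phi$. Given $(Z,\phi)$, the draws $\theta'$ and $\phi'$ are independent. The joint bound follows because the prior density is bounded below on compact sets. ∎

### S.3 Proofs of the results in Section III

Define positive definite matrices $G_r$ by

$$
u^\top G_ru=\min_{a\in\mathbb R^p}\int_{D_r}(u^\top f_0-a^\top x)^2d\mu.
$$

For $I\subset[q]$ put $N_I(\Sigma)=\sum_{i\in I}\sigma_i^{-2}\lambda_{0i}\lambda_{0i}^\top$. For $|I|\ge K$ put

$$
\chi_I(\theta)=\det\Big(\sum_{i\in I}\sigma_i^{-2}\lambda_{0i}\lambda_i^\top\Big),\qquad
\ell_r(I,\Sigma)=\min_{v\ne0}\frac{v^\top N_Iv}{v^\top G_r^{-1}v}.
$$

The function $\ell_r$ is positive, continuous, and nonincreasing in each $\sigma_i$. By the Cauchy–Binet formula, all the $\chi_I$ have the same strict sign when $\Lambda\in\mathcal C$.

**Lemma S.5.** *If $I\subset O_r$, $|I|\ge K$ and $\chi_I(\theta)=0$, then $R_r(\theta)\ge\ell_r(I,\Sigma)\ge\ell_r(I,\Sigma^+)$.*

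*Proof.* Choose $v\ne0$ with $\sum_{i\in I}\sigma_i^{-2}(v^\top\lambda_{0i})\lambda_i=0$. There is a vector $a$ such that, for every $f$,

$$
\sum_{i\in I}\sigma_i^{-2}(v^\top\lambda_{0i})(m_i-\beta_i^\top x-\lambda_i^\top f)=v^\top N_If_0-a^\top x.
$$

Cauchy–Schwarz and integration give $R_r\ge v^\top N_IG_rN_Iv/(v^\top N_Iv)$. This ratio is at least the smallest eigenvalue of $G_rN_I$, which is $\ell_r(I,\Sigma)$. ∎

**Proof of Theorem III.1.** We first show that

$$
\inf_{\Lambda\notin\mathcal C}E^->0.\tag{S.6}
$$

Along a sequence with $E^-\to0$, the variances are bounded above. Consequently $R_r$ is at least a positive constant times the sum of squared distances from the rows of $\Lambda_{0,O_r}$ to the row space of $\Lambda_{O_r}$.

If a region is complete, the row space of $\Lambda$ therefore converges to that of $\Lambda_0$, and eventually $\Lambda\in\mathcal C$. If $K=1$, the products $\lambda_i\lambda_{0i}$ eventually have one strict sign on each $O_r$, and connectedness gives the same conclusion. This proves (S.6).

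Since $E(\theta_0)=0$, Lemma S.2(i) gives $\mathcal Z_n\ge e^{-\eta n}$ w.h.p. for each $\eta>0$. Lemma S.2(ii) and (S.6) now prove part (i).

For (ii), almost every initial $\theta$ is regular and has $\chi_{[q]}(\theta)\ne0$. For the design restricted to $D_1$, we then have $f_\theta=Mf_0+Hx$ with $M$ invertible. Thus $\Psi(\theta)$ has loading matrix $M^{-\top}\Lambda_0$ and error covariance $\Sigma_0$. With the factor $Mf_0+Hx$, it reproduces $m$ on the whole domain. It is therefore regular and correctly oriented, and has $E=0$ for the full design. Apply Lemma S.4 to the first sweep, and then Lemma S.3 with $A=\{\Lambda\in\mathcal C\}$. ∎

**Proof of Theorem III.2.** In each case we construct an open semialgebraic set $A$, disjoint from $\{\Lambda\in\mathcal C\}$, with

$$
\Delta=\inf_{\partial A}E^--\inf_AE>0.
$$

For $0<c<\Delta$, take $U=\{\theta\in A:\theta\text{ regular},\ E(\theta)<\inf_{\partial A}E^--c\}$. This set is open. It is nonempty because $E$ is upper semicontinuous and regular points are dense. Lemma S.3, applied on compact subsets of $U$, then proves the theorem.

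*Case (a).* Write $O=O_2$ and take $A=\{\chi_O\chi_{[q]}<0\}$. Define

$$
2e_*=\min_{\Sigma,\,v\ne0}\left\{h(\Sigma)+\frac{v^\top N_O(\Sigma)v}{v^\top G_1^{-1}v}\right\}
=\min_{v^\top G_1^{-1}v=1}\ \sum_{i\in O}\log\left\{1+\frac{(v^\top\lambda_{0i})^2}{\sigma_{0i}^2}\right\}.
$$

We need the following condition.

**(G)** Every minimizing $v$ has $v^\top\lambda_{0j}\ne0$ for some $j\notin O$.

This follows from (A2) if $q-|O|\ge K$, which includes $K=1$. In general, the last minimum is a locally Lipschitz function of $\Lambda_{0,O}$, so it is differentiable almost everywhere. At a point of differentiability, its gradient in $\lambda_{0i}$ equals

$$
\frac{2(v^\top\lambda_{0i})\,v}{\sigma_{0i}^2+(v^\top\lambda_{0i})^2}
$$

for every minimizer $v$. This vector is nonzero for some $i\in O$, so $v$ is unique up to sign. It does not depend on the columns outside $O$. By Fubini's theorem, (G) holds for almost every $\Lambda_0$.

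On $\partial A$, one of the two determinants vanishes. Lemma S.5 gives

$$
2E^-\ge
\begin{cases}
\min_\Sigma\{h(\Sigma)+\ell_1(O,\Sigma)+\ell_2(O,\Sigma)\}&\text{if }\chi_O=0,\\
\min_\Sigma\{h(\Sigma)+\ell_1([q],\Sigma)\}&\text{if }\chi_{[q]}=0.
\end{cases}\tag{S.7}
$$

Both minima are attained. The first exceeds $2e_*$ because $\ell_2>0$. The second exceeds $2e_*$ by (G), since $N_{[q]}=N_O+N_{O^c}$.

It remains to show $\inf_AE\le e_*$. Take a minimizing pair $(\Sigma,v)$, rescale so that $v^\top N_Ov=1$, and put $u=N_Ov$. Then $u^\top v=1$ and $u^\top G_1u=\ell_1(O,\Sigma)$. Let $a$ attain the minimum defining $u^\top G_1u$. For $\varepsilon>0$, set

$$
M_\varepsilon=I-(1+\varepsilon)uv^\top,\qquad
\lambda_i=M_\varepsilon\lambda_{0i},\qquad\beta_i=\beta_{0i}+(v^\top\lambda_{0i})a\qquad(i\in O),
$$

and keep the true coefficients for $i\notin O$. Note that $\det M_\varepsilon=-\varepsilon$.

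On $D_2$, the factor $M_\varepsilon^{-\top}(f_0-v\,a^\top x)$ fits exactly, so $R_2=0$. On $D_1$, the factor $f_0$ gives

$$
R_1\le\int_{D_1}\{(1+\varepsilon)u^\top f_0-a^\top x\}^2d\mu\longrightarrow\ell_1(O,\Sigma)\qquad(\varepsilon\to0).
$$

Finally,

$$
\chi_O=-\varepsilon\det N_O<0,\qquad\chi_{[q]}=\det\{N_O-(1+\varepsilon)uu^\top+N_{O^c}\}.
$$

The matrix $N_O-uu^\top$ is positive semidefinite with kernel spanned by $v$. By (G), adding $N_{O^c}$ makes it positive definite. Thus $\chi_{[q]}>0$ for small $\varepsilon$, and the constructed points lie in $A$.

*Case (b).* Number the regions so that $|O_1|=|O_2|=K$, and take $A=\{\chi_{O_1}\chi_{O_2}<0\}$. This is a nonempty proper subset of the parameter space. Membership depends only on $\Lambda$, and $R_1=R_2=0$ on $A$.

Since $E^-(\theta)\ge E(\beta,\Lambda,\Sigma^+)$, there are $\theta_j\in\partial A$ with $\limsup_jE(\theta_j)\le\inf_{\partial A}E^-$. Their variances stay in a compact set, so Lemma S.5 gives $R_1(\theta_j)+R_2(\theta_j)\ge c_0>0$. Approach $\theta_j$ from within $A$ and use upper semicontinuity of the other $R_r$. This yields $\inf_AE\le E(\theta_j)-c_0/2$, and hence $\Delta\ge c_0/2$.

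*Case (c).* By changing the signs of outcomes, assume all $\lambda_{0i}>0$. Choose a set $O\ne[q]$ among the $O_r$. Define vectors $u_r\in\mathbb R^{O_r}$ and numbers $R_r^*(\Sigma)$ as follows.

- If $O_r\subset O$, put $u_r=-\lambda_{0,O_r}$ and $R_r^*=0$.
- Otherwise, obtain $u_r$ from $\lambda_{0,O_r}$ by setting its entries in $O$ to zero, and put $R_r^*=G_r\sum_{i\in O_r\cap O}\lambda_{0i}^2/\sigma_i^2$.

Let $2e_*=\min_\Sigma\{h+\sum_rR_r^*\}$, and let $\mathcal S$ be the compact set $\{h\le2e_*+1\}$. Let $A$ be the set on which every $\lambda_{O_r}$ is nonzero and makes an angle less than $\eta$ with $u_r$.

For small $\eta$, points of $A$ have $\lambda_i<0$ on $O$ and $\lambda_i>0$ off $O$, so they are incorrectly oriented. The loadings $(-\varepsilon\lambda_{0,O},\lambda_{0,O^c})$ lie in $A$ for small $\varepsilon$ and have $R_r\le(1+\varepsilon)^2R_r^*$. Hence $\inf_AE\le e_*$.

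For the boundary estimate, use

$$
R_r=G_r\min_{a\in\mathbb R}\sum_{i\in O_r}\sigma_i^{-2}(\lambda_{0i}-a\lambda_i)^2.
$$

Suppose $\theta\in\bar A$ and $\Sigma\in\mathcal S$. If $\eta$ is small enough and $O_r\not\subset O$, then $\sum_{i\in O_r}\sigma_i^{-2}\lambda_{0i}\lambda_i\ge0$, so the minimum is attained at some $a\ge0$. For $i\in O$ we then have $(\lambda_{0i}-a\lambda_i)^2\ge\lambda_{0i}^2+a^2\lambda_i^2$. It follows that

$$
R_r\ge R_r^*(\Sigma)+c\operatorname{dist}(u_r,\mathbb R\lambda_{O_r})^2.
$$

This inequality is immediate when $O_r\subset O$.

On $\partial A$, some $\lambda_{O_r}$ vanishes or makes an angle of exactly $\eta$ with $u_r$. The corresponding distance is at least $|u_r|\sin\eta$. If $\Sigma^+\in\mathcal S$, apply the inequality at $\Sigma^+$ to get $E^-\ge e_*+c$. Otherwise $E^->e_*+1/2$. Thus $\Delta>0$. ∎

**Proof of Remark III.3.** In cases (a) and (b), $A$ is invariant under $\Lambda\mapsto G\Lambda$ for invertible $G$. In case (c), replace $A$ by its union with its image under $\Lambda\mapsto-\Lambda$. The added moves then preserve both the posterior and membership in $A$, so the proof of Lemma S.3 is unchanged. ∎

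**Proof of Theorem III.4.** Attach a subscript $w$ to $E$, $E^-$ and $\Psi$, allowing $w=0$ in these deterministic formulas. For regular $\theta$, the function $z_\theta$ is an invertible linear image of $z$ on each incomplete region. Hence $\Psi_w(\theta)$ and $E_w(\theta)$ are defined and jointly continuous for $w\in[0,1/2]$ and regular $\theta$.

Let $\mathcal W$ be the set where some $K\times K$ minor vanishes. We have $E_w^-\ge E_0^-/2$ for $w\le1/2$. Lemma S.5 and compactness of the sublevel sets of $h$ therefore give $\inf_{\mathcal W}E_w^-\ge e_0>0$, uniformly in such $w$.

At $w=0$, every regular $\theta$ fits the recorded means exactly. The map $\Psi_0$ fixes $(\beta,\Lambda)$ and sends $\sigma_i^2$ to $\alpha_i\sigma_{0i}^2+(1-\alpha_i)\sigma_i^2$. Thus $E_0(\Psi_0^t\theta)\to0$ uniformly on compact regular sets.

Discard mass at most $\delta$ from $\nu$, leaving a measure diffuse on a compact regular set $\mathcal K$. Choose $t_0$ with $E_0(\Psi_0^{t_0}\theta)<e_0/4$ on $\mathcal K$. For small $w$, continuity shows that the first $t_0$ iterates of $\Psi_w$ preserve the signs of all minors on $\mathcal K$ and end with $E_w<e_0/3$.

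Apply Lemma S.4 $t_0$ times. Apart from an event of probability $o(1)$, the chain preserves these signs and reaches a law diffuse on a compact regular set where $E_w\le e_0/2$. Now apply Lemma S.3 to each of the finitely many open sets defined by a sign pattern of the minors. Their boundaries lie in $\mathcal W$, so the signs persist for $e^{ne_0/4}$ further sweeps.

Under the centered prior, the vectors $\lambda_i/\sigma_i$ are independent and identically distributed centered Gaussians. Negating the columns in a set $H$ multiplies $\det\Lambda_I$ by $(-1)^{|H\cap I|}$. As $1\le K<q$, this factor is constant over $I$ only when $H=\varnothing$ or $H=[q]$. At most two of the $2^q$ sign changes of a matrix lie in $\mathcal C$, which proves $\Pi(\Lambda\in\mathcal C)\le2^{1-q}$.

For $K=2$, the signs of the minors determine, and are determined by, the cyclic order of the directions $\pm\lambda_1,\dots,\pm\lambda_q$. There are $2^{q-1}(q-1)!$ such orders, all equally likely under the prior. Exactly two belong to $\mathcal C$: the true order and its reversal. ∎
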